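# Beyond Observed Reachability: Next-Token Prediction Can Learn Transitive and Deductive Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ALPINE model of planning, a simplified Transformer trained on paths stores the reachability relations that appear within single training paths, and misses those that require concatenation. We prove that the same data and the same next-token loss suffice to learn the transitive closure. We replace the value matrix of that model by a tied token embedding with one rectifying activation, and we assume that the vocabulary is large compared with the data upstream of any one node. On every directed graph, sign descent, AdamW and clipped SGD then bring the embedding entrywise close to the closure matrix in polynomial time. With one demonstration of length at most two per edge, greedy decoding solves every reachable source–target pair of every DAG. The theorem extends to hypergraphs: each embedding coordinate converges to a least model of the Horn rules in the corpus. For sign descent on paths, the number of steps and the vocabulary threshold are tight up to constants. Two further results treat graphs with cycles. Stopped early, the model outputs shortest paths in every directed graph. On undirected graphs, a linear tied model trained in stages on single edges connects every pair, from Gaussian initialization and with no condition on the vocabulary.

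## 1 Introduction

A corpus implies far more than it states. If one text explains how to get from $a$ to $b$ and another how to get from $b$ to $c$, a reader can plan a route from $a$ to $c$. A language model is only ever rewarded for continuing one text at a time. This raises a basic question:

> *Can next-token training acquire facts that follow from its data only through long chains of inference?*

Wang, Shen, Feng, Sun, Teng and Chen [1] made the question precise in their ALPINE framework. A model is trained on paths in an unknown graph and is then asked to connect new pairs of nodes. Their gradient analysis of a simplified one-layer Transformer shows that it stores the observed edges and the *observed* reachability relation: $k$ is recorded as reaching $t$ only if $k$ lies on a training path whose target is $t$. They identified the missing transitivity as a fundamental limitation, traced it to the next-token loss, and asked what change of data, objective or architecture would remove it.

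Later work has used multi-token prediction [2], reinforcement learning [3], and error supervision with retries [4]. For the next-token loss itself, the positive theorems we know concern two hops on specially structured data [5, 6]. Longer compositions have been observed in experiments, and explaining them was left open [7]. We know of no earlier guarantee for chains of unbounded length in an arbitrary graph stored in the weights. Appendix A discusses related work.

**Our Contributions:** We keep the data format, the loss, the single layer and the fixed attention of [1]. We change one thing in the model: the value matrix becomes $\phi(E)E^\top$, where $E$ is a token embedding shared by input and output and $\phi$ is a ReLU or squared ReLU. First, Theorem 3 shows that training is *sound*: an entry of $E$ becomes positive only if the corresponding fact can be derived from the data. Then our main result, Theorem 4, shows that training is *complete* when the vocabulary is large enough: $E$ approaches the matrix of all derivable facts. It holds for every dataset, with all weights trained together, under three optimizers. As a consequence, the trained model carries out the ideal planner of [1] with the true reachability matrix (Corollary 5). It also decides entailment for rules with several premises, at any proof depth (Corollary 6), which addresses the extension to hypergraphs proposed in [1]. Proposition 7 shows that the result fails if the embedding is untied or the vocabulary is too small. Finally, Theorems 8 and 9 give shortest paths in all directed graphs, and simple paths in all connected undirected graphs by a second mechanism.

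These are theorems about simplified models in stated training regimes. We report no experiments, and Section 5 describes what remains open.

## 2 Preliminaries

The vocabulary has $M$ tokens. A graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ nodes, each of which is a token. We set $A^{\rm true}_{ik}=1$ if $(i,k)\in\mathcal E$, and $R^{\rm true}_{tk}=1$ if $k$ reaches $t$. Every node reaches itself, and paths may repeat nodes. The indicator is $\mathbb I[\cdot]$ and the operator norm is $\|\cdot\|$.

### 2.1 Architecture and Loss Function

An *example* is a triple $x=(i_x,Q_x,y_x)$. It consists of the current token, a nonempty set of at most $m$ attended tokens, and the next token. As in [1], the attention pattern is fixed. In path planning, $m=1$ and the attended token is the target $t$. The simplified Transformer of [1] gives token $k$ the logit $W^M_{ik}+W^V_{tk}$.

Our weights are a table $W\in\mathbb R^{M\times M}$, which plays the role of $W^M$, and an embedding $E\in\mathbb R^{M\times d}$. The attended embeddings are averaged, passed through an activation, and read out by the same matrix $E$:

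$$
z_k(i,Q)=\alpha W_{ik}+\gamma S(Q,k),\qquad S(Q,k)=\sum_{a=1}^d h_a(Q)E_{ka},\tag{1}
$$

$$
h_a(Q)=\phi\Big(\frac m{|Q|}\sum_{u\in Q}E_{ua}-(m-1)\Big).
$$

Here $\phi(v)$ is $\max(v,0)$ or $\max(v,0)^2$, with $\phi'(0)=0$. For $m=1$, the score matrix is $S=\phi(E)E^\top$. The scales $\alpha,\gamma>0$ are fixed, and we write

$$B=\alpha+\gamma d,\qquad \mu=\min(\alpha,\gamma).$$

The reader may take $\alpha=1$ and $\gamma=1/d$, so that $B=2$.

Let $p_x=\mathrm{softmax}(z(i_x,Q_x))$. On a dataset of $N$ examples, the loss is the next-token cross-entropy $\ell=\sum_x\ell_x$, where $\ell_x=-\log p_x(y_x)$.

When all weights lie in $[-1,1]$, the definitions give three properties.

- **(P1)** We have $0\le h_a(Q)\le1$. The derivative $h_a'(Q)$ of $h_a(Q)$ with respect to $E_{ua}$, for $u\in Q$, lies in $[0,2m]$.
- **(P2)** If $E_{ua}\le0$ for some $u\in Q$, then $h_a(Q)=h_a'(Q)=0$, because the argument of $\phi$ is at most $1-m/|Q|\le0$.
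- **(P3)** All logits lie in $[-B,B]$, so $e^{-2B}/M\le p_x(k)\le e^{2B}/M$.

### 2.2 Datasets and Their Closure

A training path $v_0,\dots,v_l$ with $l\ge1$ has target $t=v_l$. It supplies the examples $(v_{j-1},\{t\},v_j)$ for $1\le j\le l$. As in the analysis of [1], only these next-node predictions enter the loss. Decoding starts at the source and stops when it emits the target.

We set $A^{\rm obs}_{ik}=1$ if some example has $i_x=i$ and $y_x=k$. We set $R^{\rm obs}_{tk}=1$ if some example has $Q_x=\{t\}$ and $y_x=k$.

Each example can be read as a rule $Q_x\Rightarrow y_x$. For a set $Z$ of tokens, define

$$
\mathrm{cl}_0(Z)=Z,\qquad \mathrm{cl}_{l+1}(Z)=\mathrm{cl}_l(Z)\cup\{y_x:Q_x\subseteq\mathrm{cl}_l(Z)\},\qquad \mathrm{cl}(Z)=\bigcup_l\mathrm{cl}_l(Z).
$$

Thus $\mathrm{cl}(Z)$ is the set of logical consequences of $Z$. For path data, $\mathrm{cl}(t)$ is row $t$ of the transitive closure of $R^{\rm obs}$.

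A path dataset is *covering* if every edge $(k,t)$ is the last edge of some training path, and this path has at least two edges whenever $k$ has an in-neighbor. So $|\mathcal E|$ paths of at most two edges suffice.

**Fact 1.** *Let $t$ be a target in a path dataset.*

1. *Every token in $\mathrm{cl}(t)$ reaches $t$.*
2. *Every $i\in\mathrm{cl}(t)\setminus\{t\}$ has an observed out-neighbor in $\mathrm{cl}(t)$.*
3. *If the dataset is covering, then $A^{\rm obs}=A^{\rm true}$. Moreover, every node with an in-neighbor is a target, and it lies in $\mathrm{cl}_l(t)$ whenever it reaches $t$ in $l$ steps.*

*Proof.* The next token of an example reaches that example's target, which gives (1). In (2), node $i$ entered the closure through a path with a target $t'\in\mathrm{cl}(t)$, $t'\ne i$. Its successor on that path also lies in $\mathrm{cl}(t)$. For (3), apply the definition to each edge of the route, working backward from $t$. ∎

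Throughout, $\nu$ denotes a number such that each token is the current token of at most $\nu$ examples and is attended in at most $\nu$ examples.

### 2.3 Initialization and Optimizers

A token $u$ is *anchored* if some example has $Q_x=\{u\}$ and $y_x=u$. In path data the anchored tokens are exactly the targets.

Training starts from $W=0$ and $E_{ka}=\mathbb I[k\in Z_a]$, where each *seed* $Z_a$ is a nonempty set of anchored tokens. The *identity initialization* has one column for each target $t$, with $Z_t=\{t\}$. We put

$$
C_a=\mathrm{cl}(Z_a),\qquad r=\max_a|C_a|,\qquad D=\min\{l:\mathrm{cl}_l(Z_a)=C_a\text{ for all }a\}.
$$

For a weight $\theta$, we call $g=-\partial\ell/\partial\theta$ its *drive*. We consider three update rules, with step size $0<\eta\le1$.

- **Sign descent with weight decay:** $\theta_{j+1}=(1-\eta)\theta_j+\eta u_j$, where $u_j=\mathrm{sign}(g_j)$.
- **AdamW** [8], with both momentum parameters equal to $\beta\in[0,1)$: the same rule with $u_j=\langle g\rangle_j/(\langle g^2\rangle_j^{1/2}+\epsilon_{\rm A})$, where $\epsilon_{\rm A}>0$. Here $\langle\cdot\rangle_j$ averages steps $j'\le j$ with weights proportional to $\beta^{j-j'}$.
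- **Clipped SGD:** draw one example $x$ uniformly, subtract $\eta\nabla\ell_x$, and clip each weight to $[0,1]$.

In the first two rules $|u_j|\le1$. All three therefore keep the weights in $[-1,1]$.

## 3 Expressiveness and Learning Dynamics of the Tied Model

### 3.1 Expressiveness

The architecture does not force transitivity. With the squared ReLU and $E=I+\epsilon R^\top$, the off-diagonal scores are $\epsilon R_{tk}+O(\epsilon^2)$ for any relation $R$ with zero diagonal.

We now describe the weights that training will select. Fix $f\in\{-1,0\}$. The *closed weights* are

$$
W^\circ_{ik}=\begin{cases}1&\text{if }A^{\rm obs}_{ik}=1,\\ f&\text{otherwise,}\end{cases}\qquad
E^\circ_{ka}=\begin{cases}1&\text{if }k\in C_a,\\ f&\text{otherwise.}\end{cases}
$$

Weights in $[-1,1]$ are *$\xi$-closed* if they are entrywise within $\xi$ of these. We disregard the rows of $W$ whose token is never current in the dataset.

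We say that the seeds *separate* $Q$ if, for each $k\notin\mathrm{cl}(Q)$, some $C_a$ contains $Q$ and omits $k$. This holds in particular when $Q$ is itself a seed.

**Lemma 2.** *Suppose the seeds separate $Q$, and the weights are $\xi$-closed with $\xi\le\mu/(12mB)$.*

1. *If $k\in\mathrm{cl}(Q)$ and $k'\notin\mathrm{cl}(Q)$, then $S(Q,k)\ge S(Q,k')+1/2$.*
2. *If $A^{\rm obs}_{ik}=1$ and $k\in\mathrm{cl}(Q)$, and $k'$ lacks one of these two properties, then $z_k(i,Q)\ge z_{k'}(i,Q)+\mu/2$.*

*Proof.* Let $J=\{a:Q\subseteq C_a\}$. At the closed weights, $h_a(Q)=\mathbb I[a\in J]$, so

$$S(Q,k)=|J|-(1-f)\,|\{a\in J:k\notin C_a\}|.$$

Every $C_a$ with $a\in J$ contains $\mathrm{cl}(Q)$, so the score is $|J|$ on $\mathrm{cl}(Q)$. By separation it is at most $|J|-1$ elsewhere. The two gaps are therefore at least $1$ and $\mu$.

Moving each weight by at most $\xi$ changes $h_a$ by at most $2m\xi$. It changes a score by at most $3md\xi\le1/4$, and a logit by at most $3mB\xi\le\mu/4$. ∎

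Representing an order by inclusion of feature sets is an old idea [9, 10]. What needs proof is that the next-token loss finds this representation.

### 3.2 Learning Dynamics

Differentiating (1), example $x$ contributes the following amounts to the drives of $W_{ik}$ and $E_{ka}$, respectively:

$$
\alpha\,\mathbb I[i_x=i]\big(\mathbb I[y_x=k]-p_x(k)\big),\tag{2}
$$

$$
\gamma h_a(Q_x)\big(\mathbb I[y_x=k]-p_x(k)\big)+\gamma\,\mathbb I[k\in Q_x]\,h_a'(Q_x)\Big(E_{y_xa}-\sum_vp_x(v)E_{va}\Big).\tag{3}
$$

**Theorem 3 (Soundness).** *For every dataset, every vocabulary size and each of the three optimizers, after $j$ steps $E_{ka}\le0$ for all $k\notin\mathrm{cl}_j(Z_a)$.*

*Proof.* The claim holds at $j=0$. Assume it up to step $j$, and let $k\notin\mathrm{cl}_{j+1}(Z_a)$. By (P2), an example that has contributed to column $a$ so far has $Q_x\subseteq\mathrm{cl}_j(Z_a)$. Hence $k\notin Q_x$ and $k\ne y_x$, and (3) equals $-\gamma h_a(Q_x)p_x(k)\le0$. An entry that starts at zero and receives only nonpositive contributions stays nonpositive under all three rules. ∎

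The main theorem shows that every derivable fact is in turn acquired.

**Theorem 4 (Convergence to the closure).** *Take any dataset and seeds, and suppose that*

$$M\ge80\,e^{2B}\,m\,r\,\nu.\tag{4}$$

*Let $0<\xi<1$ and $j^*=D\lceil\eta^{-1}\ln(8m)\rceil+\lceil\eta^{-1}\ln(4/\xi)\rceil$.*

*(a) Under sign descent with any $\eta\in(0,1]$, the weights are $\xi$-closed, with $f=-1$, at every step $j\ge j^*$. In particular, they converge to the closed weights.*

*(b) Under AdamW with the squared ReLU and any $\beta$, they are $\xi$-closed, with $f=-1$, at every step $j\ge j^*$, provided $\eta/(1-\beta)$ and $\epsilon_{\rm A}$ are small enough.*

*(c) Under clipped SGD with small enough $\eta$, they are $\xi$-closed, with $f=0$, after $(D+1)\lceil16N/(\eta\mu)\rceil$ steps, with probability at least $1-\varepsilon$.*

*The thresholds in (b) and (c) are inverse polynomial in $M$, $N$, $1/\mu$, $1/\xi$ and $\ln(1/\varepsilon)$.*

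*Proof Sketch.* Fix a column $a$. If all attended tokens of an example carry feature $a$, the first term of (3) gives that feature to the next token. Since the embedding is tied, this token then carries the feature when it is attended in other examples, and passes it on. Training thus performs forward chaining.

Two forces could stop it. The first is softmax normalization. By Theorem 3, at most $r\nu$ examples ever act on the column, so (4) makes this force small. The second is the gradient through the input, which is the second term of (3). Nearly all probability lies on tokens outside $C_a$, and we show that their entries stay together at the bottom of the column. The second term is then almost nonnegative. Appendix B gives the full proof.

By Theorem 3, at least $D$ steps are necessary. So for constant $\eta$, $m$ and $\xi$, the step count in (a) is optimal up to a constant factor.

**Learning the reachability matrix.** With the identity initialization, the positive entries of $(E^\circ)^\top$ form the transitive closure of $R^{\rm obs}$. On covering data, the maximizers of the limiting logits are exactly the tokens with $A^{\rm true}_{ik}=R^{\rm true}_{tk}=1$, whenever there is one. This is the set from which the handcrafted Algorithm 1 of [1] samples.

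**Corollary 5.** *Train on path data from a DAG as in Theorem 4, with the identity initialization and $\xi=\mu/(12B)$. Greedy decoding returns a valid path from $s$ to a target $t$ whenever $s$ has an observed out-neighbor in $\mathrm{cl}(t)$. If the dataset is covering, it does so for every pair $s\ne t$ such that $s$ reaches $t$. For each such pair, sampling at temperature $\mu/(2\ln(nM/\varepsilon'))$ succeeds with probability at least $1-\varepsilon'$.*

*Proof.* By Lemma 2, greedy decoding moves along an observed edge into $\mathrm{cl}(t)$. By Fact 1(2), such a move remains available until $t$ is reached, and acyclicity bounds the number of moves by $n$. Fact 1(3) gives the covering case. At the stated temperature, each move is wrong with probability at most $\varepsilon'/n$. ∎

Random sparse seeds also work. Suppose each node reaches at most $w$ targets. Put each target in each seed independently with probability $1/(w+1)$, and discard empty seeds. For $k\notin\mathrm{cl}(t)$, a seed contains $t$ and avoids every $t'$ with $k\in\mathrm{cl}(t')$ with probability at least $1/(e(w+1))$. Hence $\lceil e(w+1)\ln(nM/\varepsilon)\rceil$ columns separate all targets with probability at least $1-\varepsilon$.

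**Learning the deductive closure.** Consider a Horn theory on $n$ atoms, with rules $u_1\wedge\dots\wedge u_l\Rightarrow y$ and $1\le l\le m$. Present each rule as an example whose current token is a separator, and add the tautologies $u\Rightarrow u$. Use the nonempty sets of at most $m$ atoms as seeds, so that $d\le n^m$. This initialization does not depend on the rules. Theorem 4 and Lemma 2(1) immediately give the following.

**Corollary 6.** *Train as in Theorem 4 with $\xi=\mu/(12mB)$. For every nonempty set $Q$ of at most $m$ atoms, one forward pass scores every logical consequence of $Q$ at least $1/2$ above every other token, however long its shortest proof is.*

**The role of the hypotheses.** For paths with $B=2$, a vocabulary of size $O(nN)$ always satisfies (4). The quantities $r$ and $\nu$ are local. A corpus made of many disjoint graphs can therefore satisfy (4) with no unused tokens. Alternatively, one can add unused tokens. Under sign descent these keep identical weights, so they can be stored as one token with a fixed logit offset.

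**Proposition 7.** *Consider path data, the identity initialization and sign descent.*

1. *If the input and output copies of $E$ are trained separately, then at every step $S(\{t\},k)$ has the same value for all $k$ with $R^{\rm obs}_{tk}=0$.*
2. *For every $r\ge3$ and even $\nu\ge2$, there is a dataset with these parameters on which the tied model does not converge to the closed weights if $M\le e^{-2B}\nu(r-2)$.*

The proof is in Appendix C. Thus the optimizer and the vocabulary alone do not produce transitivity, and for bounded $B$ the order $r\nu$ in (4) cannot be improved.

## 4 Planning in Graphs with Cycles

In a graph with cycles, a planner that knows only reachability may wander for a long time. We give two results that guarantee progress.

### 4.1 Shortest Paths in Directed Graphs

A feature arrives at a node at a time equal to the node's distance from the seed. Stopping early preserves this information.

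**Theorem 8.** *Let $\mathcal G$ be any directed graph on $n\ge2$ nodes, with a covering dataset of paths of at most two edges. Use the squared ReLU, the identity initialization, $\alpha=1$, $\gamma=1/(8n)$ and $M\ge800\nu n^5$. Run $n$ steps of*

$$\theta\leftarrow\mathrm{clip}_{[0,1]}\big(\theta+\eta\,\mathrm{sign}(g)\big),\qquad\eta=1/(4n^2).$$

*Then greedy decoding returns a shortest path for every pair $s\ne t$ such that $s$ reaches $t$.*

The proof, in Appendix D, computes the trained weights exactly.

### 4.2 Undirected Graphs from Single Edges

In Blocksworld and in mazes, every move can be undone. For such graphs we can dispense with the activation, the seeds and condition (4), at the price of training in stages.

Let $\mathcal G$ be a connected simple undirected graph, and let $M=n\ge2$. The dataset contains only the one-edge paths, once in each direction, so $R^{\rm obs}=I$. We use the linear model of [1] with a residual connection and a tied embedding:

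$$
z(i,t)=\big(E_{i,:}+E_{i,:}W^M+E_{t,:}W^V\big)E^\top,\qquad W^M,W^V\in\mathbb R^{d\times d}.\tag{5}
$$

Both square matrices start at zero and are unconstrained. Every stage uses the next-token loss.

1. Train the embedding by noisy gradient descent: $E_0=\Xi_0$ and $E_{j+1}=E_j-\eta\nabla_E\ell+\Xi_{j+1}$, where the $\Xi_j$ have independent standard Gaussian entries. Then freeze $E$.
2. Take one gradient step on $W^V$.
3. Train $W^M$ by gradient descent with the attention term switched off.

**Theorem 9.** *For every $n$ and $\varepsilon\in(0,1)$, there are a width, step sizes and stage lengths with the following property. On every connected graph with $n$ nodes, with probability at least $1-\varepsilon$, greedy decoding from (5) returns a simple path from $s$ to $t$ for all $s\ne t$. The width and the stage lengths are polynomial in $n$ and $\ln(1/\varepsilon)$.*

*Proof Sketch.* A wide tied model predicts its own input token throughout the first stage. Its gradient is then $2LE$ up to an exponentially small error, where $L$ is the graph Laplacian. The noise makes each centered column of $E$ approximately a Gaussian free field, with covariance proportional to the pseudoinverse $L^+$. The step on $W^V$ gives a score proportional to $L^+LL^+=L^+$. Row $t$ of $L^+$ has no local maximum other than $t$, so climbing it along the learned edges leads to the target. Appendix E gives the full proof.

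## 5 Discussion and Future Work

Short demonstrations and the next-token loss contain enough signal to learn reachability at every distance. In our models the multi-step inference takes place during training, and one forward pass reads out the result.

**Practical Implications:** The proof of Theorem 4 points to a specific combination: a tied embedding, sparse rectified features and bounded weights. Tying lets the conclusion of one example serve as a premise of another. Rectification stops features from flowing against the direction of the rules. The bound gives near and distant consequences the same score. The theory also makes a testable prediction, namely that the depth of correct inference grows linearly with training time.

**Limits of the Results:** Wang et al. [1] argue that unobserved reachability costs training loss. Theorem 4 is compatible with that argument. Its model does not fit the empirical frequencies, and by (P3) it is underconfident at temperature one. The guarantee concerns the ranking of tokens, and hence greedy or low-temperature decoding. Paths are joined at nodes that occur as targets, and not at arbitrary crossings. We fix the attention and omit layer normalization, as the analysis in [1] does. We do not claim that tying alone repairs a GPT model trained with default settings. The polynomials in Section 4 are large, and we have not optimized them.

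**Future Directions:** (a) Is there a comparable theorem for all directed graphs when the model is trained to near-optimal loss with $M=n$? (b) Can the attention pattern be learned together with the closure? (c) Does the mechanism extend to rules with variables, where one embedding must serve many instances?

## Appendix A. Related Works

### A.1 Planning in the ALPINE Framework

The closest attempt to overcome the limitation is that of Zhong et al. [2]. They analyze gradient signs under multi-token prediction. Looking further ahead adds a corresponding number of hops to observed reachability, along with some spurious adjacency. They do not prove convergence to the closure. Reinforcement learning [3] and abort supervision [4] use feedback beyond the correct demonstrations. Theorem 4 uses only the demonstrations, and its limit contains no spurious relation.

### A.2 Composition of Stored Facts

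Zhu et al. [11] prove a related failure of transitivity in a one-layer model. Huang et al. [12] show that factorized weights can support out-of-context generalization. Lin et al. [5] and Xu et al. [6] obtain two-hop composition from examples of the form $b\to b$, called identity bridges. Our anchoring examples have this form, and path data contain them automatically. Here their role is to keep the seeds active.

Noroozizadeh et al. [7] observe global geometry in embeddings trained on edges, and relate it to a spectral bias. Theorem 9 proves, in one training regime, that such a geometry supports navigation on every connected graph. Work on learned in-context search, such as [13], concerns a different task, in which the graph is given in the prompt.

### A.3 Ideas Used in the Proofs

Chen et al. [14] showed that gradient descent on a factorization model is a form of message passing. Our analysis follows this view and identifies the limit of the messages. The readout in Lemma 2 is that of order embeddings [9] and of model-based reasoning for Horn theories [10]. Order embeddings are trained with a loss designed to enforce the order, whereas we use next-token cross-entropy.

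Weight tying [15] and the squared ReLU [16] are standard components. The connection between AdamW and box constraints is studied in [17]. The use of $L^+$ as a node similarity [18], and navigation by the maximum principle [19], are classical.

## Appendix B. Proof of Theorem 4

Set

$$
\rho=\frac{e^{2B}}M,\qquad \delta=\min\Big(\frac\xi2,\frac1{32m\nu}\Big),\qquad g_*=\frac{\mu e^{-2B}}{4M}\le\frac\mu8 .
$$

In a fixed column $a$, call token $k$ *high* if $E_{ka}\ge1-1/(2m)$. Call it *supported* if it is the next token of an example whose attended tokens are all high. Such an example has $h_a(Q_x)\ge\phi(1/2)\ge1/4$. A high token of $Z_a$ is supported, because it is anchored.

### B.1 Bounds on the Drives

By (2), (P3) and (4), an observed entry of $W$ always has drive at least $\alpha(1-\nu\rho)\ge\alpha/2$. An unobserved entry in a used row always has drive at most $-g_*$.

**Lemma 10.** *Suppose all weights lie in $[-1,1]$. Suppose that, for some $b\in[-1,0]$, all entries of column $a$ are at least $b$, and those outside $C_a$ are at most $\min(0,b+\delta')$, where $\delta'\ge0$. Then the drive $g$ of $E_{ka}$ satisfies*

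$$
g/\gamma\ \ge\sum_{x:\,y_x=k}h_a(Q_x)-2m\nu\delta'-5mr\nu\rho.\tag{6}
$$

*If (4) holds and $\delta'\le\delta$, every supported token has drive at least $\gamma/8$. If some token of $Z_a$ is high, every $k\notin C_a$ has drive at most $-g_*$.*

*Proof.* By (P2), only examples with $Q_x\subseteq C_a$ contribute, and there are at most $r\nu$ of them. Hence $\sum_xh_a(Q_x)p_x(k)\le r\nu\rho$.

Each $p_x$ puts mass at most $r\rho$ on $C_a$, so

$$\sum_vp_x(v)E_{va}\le b+\delta'+2r\rho.$$

Since $E_{y_xa}\ge b$, the last bracket in (3) is at least $-\delta'-2r\rho$. It occurs in at most $\nu$ examples, each time with a coefficient $h_a'\in[0,2m]$. Adding these bounds gives (6).

Under (4) and $\delta'\le\delta$, each subtracted term in (6) is at most $1/16$. For a supported token the sum is at least $1/4$, which gives the second claim.

For $k\notin C_a$, every contribution has the form $-\gamma h_a(Q_x)p_x(k)$. The anchoring example of a high seed token contributes at most $-\gamma e^{-2B}/(4M)\le-g_*$. ∎

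### B.2 The Updates Are Nearly Signs

We show that the optimizers in (a) and (b) satisfy, for every weight and step,

$$
|g_j|\ge g_*\quad\Longrightarrow\quad|u_j-\mathrm{sign}(g_j)|\le\delta.\tag{7}
$$

This is trivial for sign descent. For AdamW, put $\Lambda=36Nm^2B(1+B)$ and assume

$$
\epsilon_{\rm A}\le\frac{\delta g_*}2,\qquad\frac{\eta}{1-\beta}\le\frac{\delta g_*}{8\Lambda}.
$$

By (4), the numbers $e^{2B}$, $m$ and $\nu$ are at most $M$. So these thresholds are inverse polynomial, as claimed.

Suppose each weight moves by at most $\zeta$ within $[-1,1]$. For the squared ReLU, $h_a$ moves by at most $2m\zeta$, and $h_a'$ by at most $2m^2\zeta$. Each logit moves by at most $3mB\zeta$, so $p_x$ moves by at most $6mB\zeta$ in $\ell_1$. Therefore (2) moves by at most $6\alpha mB\zeta$, and (3) by at most

$$
\gamma\big[2m+6mB+4m^2+2m(2+6mB)\big]\zeta\le18\gamma m^2(1+B)\zeta .
$$

One step has $\zeta\le2\eta$, and $\alpha,\gamma\le B$. Hence $|g_{j+1}-g_j|\le\Lambda\eta$.

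Under $\langle\cdot\rangle_j$, the lag $j-j'$ is a truncated geometric variable, with second moment at most $2/(1-\beta)^2$. So

$$
\Delta:=\langle(g-g_j)^2\rangle_j^{1/2}\le\frac{2\Lambda\eta}{1-\beta}\le\frac{\delta g_*}4.
$$

If $g_j\ge g_*$, the triangle inequality gives

$$
1\ge u_j\ge\frac{g_j-\Delta}{g_j+\Delta+\epsilon_{\rm A}}\ge1-\frac{2\Delta+\epsilon_{\rm A}}{g_*}\ge1-\delta.
$$

The case $g_j\le-g_*$ is symmetric. This proves (7).

### B.3 Parts (a) and (b)

By (7) and the bounds on the drives of $W$, the used rows of $W$ are within $\delta+(1-\eta)^j$ of $W^\circ$ at step $j$.

Fix a column $a$ of $E$, and let $b_j=-1+(1-\eta)^j$. Since $u_j\ge-1$, every entry is at least $b_j$ at step $j$. We claim that at every step:

- all tokens of $Z_a$ are high;
- all entries outside $C_a$ are at most $b_j+\delta$.

Both statements hold initially. Suppose they hold at step $j$. Together with Theorem 3, they allow us to apply Lemma 10 with $b=b_j$ and $\delta'=\delta$. Each seed token is supported, so its update direction is at least $1-\delta$ and it remains high. Each entry outside $C_a$ has $u_j\le-1+\delta$, so its next value is at most

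$$(1-\eta)(b_j+\delta)+\eta(-1+\delta)=b_{j+1}+\delta.$$

This proves the claim. Lemma 10 therefore applies at all steps.

If $k$ is supported at every step from $j_0$ on, then (7) gives

$$
1-E_{ka}\le\delta+2(1-\eta)^{j-j_0}\quad\text{at each step }j\ge j_0.\tag{8}
$$

Let $\tau=\lceil\eta^{-1}\ln(8m)\rceil$. By (8), such a token is high from step $j_0+\tau$ on. By induction on $l\ge1$, all tokens of $\mathrm{cl}_l(Z_a)$ are supported from step $(l-1)\tau$ on, and high from step $l\tau$ on.

Hence all of $C_a$ is supported from step $D\tau$ on. For $j\ge j^*$, every entry is within $\delta+2(1-\eta)^{j-D\tau}\le\xi$ of its closed value. ∎

### B.4 Part (c)

Entries of $E$ outside the closures stay at $0$ by Theorem 3. Unobserved entries of $W$ stay at $0$ by (2). So Lemma 10 always applies, with $b=\delta'=0$. At most $rd+N$ entries remain.

For one such entry, let $\hat g_j$ be the sampled example's contribution to its drive. Its conditional mean is $g_j/N$, and $|\hat g_j|\le G:=3mB$. Put

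$$\kappa=\frac\mu{16N},\qquad\tau=\Big\lceil\frac1{\eta\kappa}\Big\rceil,\qquad J=(D+1)\tau.$$

For a fixed window of $l\ge1$ consecutive steps, Azuma's inequality gives

$$
\Pr\Big[\sum(\hat g_j-g_j/N)<-\kappa l-\frac\delta\eta\Big]\le\exp\Big(-\frac{(\kappa l+\delta/\eta)^2}{8lG^2}\Big)\le\exp\Big(-\frac{\kappa\delta}{2\eta G^2}\Big).
$$

Take $\eta$ small enough that $(rd+N)J^2\exp(-\kappa\delta/(2\eta G^2))\le\varepsilon$. An inverse polynomial threshold suffices, since $d\le B/\mu$ and $D\le r\le M$. We may then assume that none of these events occurs in the first $J$ steps.

The deficit $c_j=1-\theta_j$ obeys $c_{j+1}\le\max(0,c_j-\eta\hat g_j)$. Unrolling this recursion gives

$$
c_j\le\max\Big\{c_{j_0}-\eta\sum_{j'=j_0}^{j-1}\hat g_{j'},\ \max_{j_0<j_1\le j}\Big(-\eta\sum_{j'=j_1}^{j-1}\hat g_{j'}\Big)\Big\}.
$$

Suppose the drive is at least $\mu/8=2\kappa N$ at steps $j_0,\dots,j-1$. Each window of length $l$ among these steps then has $-\eta\sum\hat g\le\delta-\eta\kappa l$. Therefore

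$$
c_j\le\delta+\max\big(0,\ c_{j_0}-\eta\kappa(j-j_0)\big).\tag{9}
$$

Seed tokens start with deficit $0$. By (9) and induction on $j$, they remain within $\delta$ of $1$, and hence high and supported. By (9) and induction on $l$, the tokens of $\mathrm{cl}_l(Z_a)$ are within $\delta$ of $1$ from step $l\tau$ through step $J$. Observed entries of $W$ are within $\delta$ of $1$ from step $\tau$ through step $J$. The weights at step $J$ are thus $\xi$-closed. ∎

## Appendix C. Proof of Proposition 7

(1) Write $E$ for the input copy and $F$ for the output copy. An entry $E_{ta}$ with $t\ne a$ starts at $0$. It has zero drive because $\phi'(0)=0$, so it stays at $0$. Hence $S(\{t\},k)=\phi(E_{tt})F_{kt}$.

If $R^{\rm obs}_{tk}=0$, then $F_{kt}$ starts at $0$ and has drive

$$-\gamma\,\phi(E_{tt})\sum_{x:\,Q_x=\{t\}}p_x(k).$$

The sign of this drive does not depend on $k$. All these entries therefore remain equal.

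(2) Take the chain $v_0\to v_1\to\dots\to v_r$. Include the path $v_0v_1v_2$ once, and every other two-edge path $\nu/2$ times. Then $N=2+\nu(r-2)$ and $\mathrm{cl}(v_r)=\{v_1,\dots,v_r\}$.

At the closed weights, every example has $h_a=1$ in the column $a$ of $v_r$. The token $v_1$ is never attended, and it is the next token exactly once. By (3) and (P3), its drive in this column is at most $\gamma(1-Ne^{-2B}/M)<0$. This drive is continuous in the weights, so it is negative in a neighborhood of the closed weights. If training converged to them, $E_{v_1a}$ would tend to $-1$, whereas its closed value is $1$. ∎

## Appendix D. Proof of Theorem 8

Let $\lambda(k,t)$ be the least $l$ with $k\in\mathrm{cl}_l(t)$, or $\infty$ if there is none. Finite values are at most $n-1$. The next token of every example is its target or an in-neighbor of its target. Together with Fact 1(3), this shows that $\lambda(k,t)=\mathrm{dist}(k,t)$ for every node $k$ with an in-neighbor.

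We claim that after $j\le n$ steps,

$$
W=j\eta A^{\rm true},\qquad E_{tt}=1,\qquad E_{kt}=\eta\max\big(0,\ j+1-\lambda(k,t)\big)\quad(k\ne t).\tag{10}
$$

This holds at $j=0$. Assume it at a step $j<n$. Since $B\le9/8$, we have $\rho\le9.5/M$, and so

$$5r\nu\rho<\frac1{16n^4}=\eta^2.$$

The claim for $W$ follows from (2). If $\lambda(k,t)\le j+1$, then $k$ is the next token of an example whose attended token has entry at least $\eta$ in column $t$. By (6) with $b=\delta'=0$, the drive of $E_{kt}$ is positive. If $\lambda(k,t)>j+1$, the drive is nonpositive by the argument of Theorem 3, and the entry stays at $0$. This proves (10).

After $n$ steps, all off-diagonal entries of $E$ are at most $n\eta$. Hence

$$
0\le S(\{t\},k)-E_{kt}=\sum_{a\ne t}E_{ta}^2E_{ka}\le(n\eta)^2+n(n\eta)^3=\frac{5\eta}{16}.
$$

In particular $0\le S<2$. The table adds $n\eta=2\gamma$ to the logit of each out-neighbor and nothing to other tokens. Greedy decoding therefore selects an out-neighbor.

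By (10), $E_{kt}$ decreases with $\lambda(k,t)$, with gaps of at least $\eta$. The selected out-neighbor thus minimizes $\mathrm{dist}(k,t)$, and each move reduces the distance to $t$ by one. ∎

## Appendix E. Proof of Theorem 9

Let $A$ be the adjacency matrix, $\Gamma$ the diagonal degree matrix, and $L=\Gamma-A$. We use three standard facts.

- The nonzero eigenvalues of $L$ lie in $[n^{-2},n]$. For the lower bound, see [20].
- For $d\ge n+u$ independent $N(0,\Sigma)$ vectors in $\mathbb R^n$, the sample second-moment matrix is within $C_0\|\Sigma\|\sqrt{(n+u)/d}$ of $\Sigma$ in operator norm, with probability at least $1-2e^{-u}$. Here $C_0$ is an absolute constant [21].
- Let $\Psi$ be convex with $\Lambda_0$-Lipschitz gradient. Gradient descent from $0$ with step $1/\Lambda_0$ satisfies $\Psi(W_j)\le\Psi(W^*)+\Lambda_0\|W^*\|_F^2/(2j)$ for every $W^*$.

The first stage runs for $K$ steps. With $C$ a large absolute constant, set

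$$
\eta=\frac1{100n^2},\qquad K=\Big\lceil\frac{n^2}\eta\ln(100n^4)\Big\rceil,\qquad\zeta=\frac1{4n},\qquad d=\Big\lceil C\frac{K^2}{\zeta^2}\Big(n+\ln\frac K\varepsilon\Big)\Big\rceil.
$$

**The embedding.** Write $X=EE^\top$, and let $P$ be the row-wise softmax of $X$. During the first stage,

$$
-\nabla_E\ell=(-2L+Y+Y^\top)E,\qquad Y=\Gamma(I-P).
$$

We compare $E_j$ with the linear process $F_0=\Xi_0$, $F_{j+1}=(I-2\eta L)F_j+\Xi_{j+1}$. The columns of $F_j$ are independent centered Gaussians with covariance

$$\Sigma_j=\sum_{l=0}^jT^l,\qquad T=(I-2\eta L)^2.$$

The matrix $T$ is symmetric, stochastic and positive semidefinite. Hence $I\preceq\Sigma_j\preceq(K+1)I$ and $(T^j)_{ii}\ge1/n$.

The entry $(\Sigma_j)_{ki}$ is the expected number of visits to $i$, up to time $j$, of the Markov chain $T$ started at $k$. For $k\ne i$ and $j\ge1$, conditioning on the first visit gives $(\Sigma_j)_{ki}\le(\Sigma_{j-1})_{ii}$. Since also $\Sigma_0=I$,

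$$
(\Sigma_j)_{ii}-(\Sigma_j)_{ik}\ge1/n\qquad\text{for all }j\text{ and }k\ne i.\tag{11}
$$

With probability at least $1-\varepsilon$, we have $\|F_jF_j^\top/d-\Sigma_j\|\le\zeta/2$ for all $j\le K$. Assume this event. In particular, $\|F_j\|\le\sqrt{d(K+2)}$.

We show by induction that $\|E_j-F_j\|\le1$. At any step where this holds, $\|X_j-F_jF_j^\top\|\le2\|F_j\|+1\le\zeta d/2$. So

$$\|X_j/d-\Sigma_j\|\le\zeta.\tag{12}$$

By (11), each diagonal entry of $X_j$ then exceeds the rest of its row by at least $d/(2n)$. Hence

$$\|I-P_j\|\le n^2e^{-d/(2n)}.\tag{13}$$

Since $\|I-2\eta L\|\le1$, summing the errors up to step $j$ gives

$$
\|E_{j+1}-F_{j+1}\|\le2\eta Kn^3e^{-d/(2n)}\big(\sqrt{d(K+2)}+1\big)\le1 .
$$

This completes the induction. From now on, $E$, $X$, $P$ and $\Sigma$ denote their values at step $K$.

**The value matrix.** The negative gradient at $W^V=0$ is $E^\top UE$, where

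$$U=\Gamma-AP=L+A(I-P).$$

Let $b=1/(4n^2)$, and use step size $16\eta^2b/d^2$. The attention term in the logit of $k$ becomes $bH_{tk}$, where

$$H=16\eta^2\,(X/d)\,U\,(X/d).$$

On an eigenvector of $L$ with eigenvalue $\lambda>0$, the matrix $\Sigma$ has eigenvalue

$$
\frac{1-q}{4\eta\lambda(1-\eta\lambda)},\qquad q=(1-2\eta\lambda)^{2K+2}\le\frac1{100n^4}.
$$

So $16\eta^2\Sigma L\Sigma$ has eigenvalue $(1-q)^2/(\lambda(1-\eta\lambda)^2)$, which is within $3\eta$ of $1/\lambda$. Like $L^+$, this matrix vanishes on constant vectors. The same formula gives $\|L\Sigma\|\le1/(3\eta)$.

By (12), replacing $\Sigma$ by $X/d$ changes $16\eta^2\Sigma L\Sigma$ by at most

$$16\eta^2\Big(\frac{2\zeta}{3\eta}+n\zeta^2\Big)\le2\eta.$$

By (13), replacing $L$ by $U$ changes it by at most a further $16\eta^2(K+2)^2n^3e^{-d/(2n)}\le\eta$. Therefore

$$\|H-L^+\|\le6\eta\le\frac1{8n^2}.\tag{14}$$

Since $\|L^+\|\le n^2$, we also have $|bH_{tk}|<1/2$.

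**The feed-forward matrix.** Let $\pi_i$ be the uniform distribution on the neighbors of $i$. Let $p_i$ be the softmax of row $i$ of $Z=X+EW^ME^\top$. Up to a constant, the loss of the third stage is

$$\Psi(W^M)=\sum_i\deg(i)\,\mathrm{KL}(\pi_i\,\|\,p_i).$$

This function is convex. Its gradient is Lipschitz with constant at most $n\|X\|^2\le\Lambda_0:=nd^2(K+2)^2$.

By (12), $X\succeq(d/2)I$. For $c>0$, the matrix $W^*=E^\top X^{-1}(cA-X)X^{-1}E$ gives $Z=cA$. It satisfies

$$\Psi(W^*)\le n^2e^{-c},\qquad\|W^*\|_F\le\frac{2cn}d+\sqrt n.$$

Set $\omega=1/(100n^5)$ and $c=\ln(2n^2/\omega^2)$. After polynomially many steps of size $1/\Lambda_0$, we have $\Psi\le\omega^2$. Pinsker's inequality then gives $|p_i(k)-\pi_i(k)|\le\omega$ for all $i$ and $k$.

Consequently, in row $i$ of $Z$, the entries of two neighbors differ by at most $3n\omega\le b/(4n^2)$. Every neighbor exceeds every non-neighbor, including $i$ itself, by at least $\ln(1/(2n\omega))>1$. Since $|bH_{tk}|<1/2$, greedy decoding from the full logits $Z_{ik}+bH_{tk}$ always selects a neighbor.

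**Reaching the target.** Fix $t$, and put $\psi(k)=L^+_{tk}$. Since $LL^+=I-\mathbf 1\mathbf 1^\top/n$, every $i\ne t$ satisfies

$$\sum_{k\sim i}\big(\psi(k)-\psi(i)\big)=\frac1n.$$

Some neighbor $k$ therefore has $\psi(k)\ge\psi(i)+1/n^2$. The selected neighbor $k'$ has a logit at least as large as that of $k$. By (14) and the bound on the entries of $Z$,

$$
\psi(k')\ge\psi(k)-\frac2{8n^2}-\frac1{4n^2}\ge\psi(i)+\frac1{2n^2}.
$$

Thus $\psi$ increases strictly at every move until $t$ is emitted. No node is repeated, so the output is a simple path that ends at $t$. ∎
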